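# Structural nested mean models with unmeasured confounding of the time to treatment initiation

Claude

*Autonomous unpublished manuscript*

## Abstract

Continuous-time structural nested mean models (SNMMs) describe how an outcome depends on the time at which treatment is started. They are fitted under an assumption of no unmeasured confounding (NUC), usually together with a proportional hazards model for initiation. We show that the second assumption can replace the first. If hazards are proportional on one initial time window, the SNMM parameter is identified, apart from an explicit degenerate case, even when the relative hazard is unobserved and depends arbitrarily on the untreated outcome. For a constant baseline hazard we give upper and lower bounds of the same form on the minimax risk, for every sample size and every level of error in the two working models. If hazards of subjects with equal covariates differ by at most a fixed factor $\Gamma$, the risk is

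$$\exp\Big[-\{\tfrac12+o(1)\}\,\log\Big(\frac{\sqrt\Gamma+1}{\sqrt\Gamma-1}\Big)\frac{\log n}{\log\log n}\Big].$$

With no outcome model, root-$n$ estimation is possible exactly when the error in the relative hazard vanishes at some polynomial rate, however slow. A rank estimator achieves root-$n$ consistency under this condition with an unspecified baseline hazard. If the window extends past the outcome time, the minimax risk for a duration effect is $n^{-1/2}(\log n)^{3/2+o(1)}$, with unmeasured confounding and an unspecified baseline hazard.

## 1 Introduction

### 1.1 Causal inference with unmeasured confounding

In an observational cohort, patients who start treatment early differ from those who start late. Structural nested models (Robins, 1994) remove the resulting bias when the recorded history explains these differences. This is the NUC assumption. Doubly robust estimators allow one of two working models to be wrong. They offer no guarantee when both are wrong, or when the history omits a confounder. The usual response to an omitted confounder is a sensitivity analysis (Yang and Lok, 2018), which reports a range of effects that does not shrink as the sample grows.

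### 1.2 A motivating problem

Lok and DeGruttola (2012) studied how the timing of antiretroviral therapy affects later CD4 counts. Building on Lok (2008), Yang (2018) treated this problem in continuous time, so that irregular visits need not be forced onto a grid. That analysis has three ingredients: an effect model that is polynomial in the initiation time, a Cox model for initiation, and NUC. It singles out NUC as the identifying assumption and uses the Cox model to estimate a nuisance function.

The Cox model contains more information than this use requires. When covariates are carried forward between measurements, it says that each patient's relative hazard stays fixed while the patient has repeated chances to start. We ask what can be learned from this property alone, when the relative hazard is poorly estimated or cannot be computed from the record at all.

### 1.3 Robust estimation and mixed proportional hazards

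For a binary treatment and nuisance estimates of given accuracy, the doubly robust rate cannot be improved without further structure (Balakrishnan et al., 2023; Jin et al., 2025). Under Hölder smoothness, root-$n$ estimation of the standard functionals requires the two exponents to sum to at least half the dimension (Robins et al., 2009).

Continuous treatments can behave differently. Mackey et al. (2018) and Jin et al. (2025) obtain higher-order robustness in partially linear models with independent non-Gaussian treatment noise. Bonhomme et al. (2024), following Waterman and Lindsay (1996), construct scores that are orthogonal to any fixed order in likelihood models. These are the closest precedents for our estimators, and robustness of a fixed order under a known baseline hazard is an instance of their principle. Their consistency results use nuisance errors that tend to zero, and the lower bounds of Jin et al. concern binary and Gaussian treatments.

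Analytic properties of Laplace transforms are central to the identification of mixed proportional hazards models (Elbers and Ridder, 1982). Abbring and van den Berg (2003) identify treatment effects when both treatment and outcome are durations following such models, with frailties independent of the covariates. We put no model on the untreated outcome and assume no such independence.

Three other ideas are related. Survey callbacks use repeated opportunities to learn about selection (Alho, 1990). Untreated subjects form a point mass at duration zero, as in the bunching designs of Caetano (2015) and Caetano et al. (2025); the latter combine a deconvolution assumption with analyticity of the selection function. Our Section 4.2 uses future exposure as a control (Flanders et al., 2011) and a kink in the effect (Card et al., 2015).

### 1.4 Minimax theory for continuous-time SNMMs

Under proportional hazards, the mean untreated outcome among those not yet treated is an analytic function of the fraction not yet treated. The SNMM parameter is identified unless the treatment effect can imitate such a function. Our main result, Theorem 2, measures how much information this restriction carries. Table 1 summarizes the rates. To our knowledge, neither the identification result nor these rates were known.

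**Table 1.** Estimation error with no outcome model. Here $\varepsilon$ is the relative error in the working hazard multiplier and $\rho=(1+\sqrt{1-\varepsilon^2})/\varepsilon$.

| Baseline hazard | Error $\varepsilon$ | Rate | Result |
|---|---|---|---|
| constant | fixed | $\rho^{-\{1/2+o(1)\}\log n/\log\log n}$, minimax | Corollary 1 |
| constant | $(\log n)^{-\beta}$ | $n^{-\beta/(2+2\beta)+o(1)}$, minimax | Corollary 1 |
| constant | $n^{-\beta}$, any $\beta>0$ | $n^{-1/2}$, minimax | Corollary 1 |
| unspecified | $n^{-\beta}$, any $\beta>0$ | $n^{-1/2}$ | Theorem 3 |
| unspecified, window passes the outcome time | fixed | $n^{-1/2}(\log n)^{3/2+o(1)}$, minimax | Theorem 4 |

Section 2 states the model and proves identification. Section 3 gives the minimax theory and the cost of discretizing time. Section 4 leaves the baseline hazard unspecified. Section 5 discusses limitations. All proofs are in the supplementary material.

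## 2 SNMMs with an unobserved relative hazard

### 2.1 Setup, models, and assumptions

We observe $n$ independent and identically distributed subjects. Let $X$ be the covariates at time zero, taking values in a standard Borel space, and let $\overline L_t$ be the covariate and visit history up to $t$, including $X$. Let $T$ be the initiation time, with $T=\infty$ if no initiation is seen. The outcome $Y$ is measured at time $\tau$, and $Y^{(\infty)}$ is its potential value without treatment. We assume that both are bounded and scale them so that $|Y|,|Y^{(\infty)}|\le1$.

Let $Z\in\mathbb R^p$ be a known bounded function of $(T,\overline L_T)$ that is zero when $T\ge\tau$.

**Assumption 1 (SNMM).** $Y=Y^{(\infty)}$ if $T\ge\tau$, and
$$E\{Y-Y^{(\infty)}\mid T,\overline L_T\}=Z^{\mathrm T}\psi^*.$$

This is a model for the effect among those who start at a given time. Individual effects may vary with unmeasured variables. The *duration model* has $Z=(\tau-T)_+$, and the two-parameter model of Yang (2018) has $Z=(1,T)^{\mathrm T}(\tau-T)_+$. Write $H(\psi)=Y-Z^{\mathrm T}\psi$.

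**Assumption 2 (Proportional hazards on a window).** For a known $w>0$, initiation is observed on $[0,w]$, and $Z=g(T,X)$ when $T\le w$. There are a random variable $\Theta>0$ and a continuous, strictly increasing $\Lambda_0$ with $\Lambda_0(0)=0$ such that
$$P\{T>t\mid X,\Theta,Y^{(\infty)}\}=e^{-\Theta\Lambda_0(t)},\qquad 0\le t\le w.$$

The joint law of $(X,\Theta,Y^{(\infty)})$ is unrestricted. NUC on the window corresponds to the special case $\Theta=\theta(X)$. After $w$, visits may be informative and treatment may be confounded in any way.

A natural window is the period before the first covariate update, and time zero may be a landmark. The uncensored simulation design of Yang (2018) satisfies Assumption 2 with $w=0.5$ and a constant baseline hazard.

The two assumptions give
$$E\{H(\psi^*)I(T>t)\mid X\}=E\{Y^{(\infty)}e^{-\Theta\Lambda_0(t)}\mid X\},\qquad 0\le t\le w. \tag{1}$$

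### 2.2 Identification

Let $S_x(z)=E(e^{-\Theta z}\mid X=x)$. Call a vector $a\ne0$ *degenerate* if, for almost every $x$, there is a real-analytic function $G_x$ on $(0,\infty)$ such that
$$a^{\mathrm T}g\{\Lambda_0^{-1}(z),x\}=G_x(z)\quad\text{for almost every }z\in(0,\Lambda_0(w)), \tag{2}$$
$$E(a^{\mathrm T}Z\mid X=x)=-\int_0^\infty G_x(z)S_x'(z)\,dz. \tag{3}$$
The integral may be improper. Degeneracy requires two things. The effect on the window must extend analytically, and the extension must reproduce the actual mean effect in almost every stratum of $X$.

**Theorem 1 (Identification).** *Suppose the true law satisfies Assumptions 1 and 2 and has no degenerate vector. Then every law that satisfies these assumptions and gives the same observed distribution has the same $\psi^*$, whatever its baseline hazard and distribution of $\Theta$.*

*There is no degenerate vector in any of the following cases.*

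*(a) The duration model holds with $w\le\tau$. The baseline hazard extends to a positive real-analytic function on $(0,\infty)$, with integral $\Lambda_0$, and $P(T>t\mid X,\Theta)\le e^{-\Theta\Lambda_0(t)}$ for $w<t\le\tau$.*

*(b) The duration model holds with $w\le\tau$. The baseline hazard is bounded and is not almost everywhere equal to a real-analytic function on $(0,w)$.*

*(c) $w>\tau$, and $P(a^{\mathrm T}Z\ne0)>0$ for every $a\ne0$.*

Case (a) covers exponential, Weibull and Gompertz baselines. Its last condition says that initiation does not slow down after the window, and it is vacuous if $w=\tau$. Case (b) covers piecewise constant baselines with a jump in the window. The next example shows that some condition is needed.

**Example 1.** Let $\Theta$ be uniform on $\{1,2,3\}$, with no covariates, and let $r(1)=3/4$, $r(2)=-3$, $r(3)=3$. With $y=e^{-z}$, we have $E\{r(\Theta)e^{-\Theta z}\}=y(y-1/2)^2$. Its derivative divided by $S'(z)$ is
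$$G(z)=\frac{3(y-1/2)(3y-1/2)}{1+2y+3y^2},$$
which decreases strictly from $5/8$ to $0$ on $[0,\log2]$. Take $w=\tau=5/8$ and $\Lambda_0^{-1}=\tau-G$. Then $E\{r(\Theta)\mid T\}=(\tau-T)_+$. For small $\eta$, a $\pm1$ outcome with mean $\eta r(\Theta)$ and no treatment effect therefore has the same observed law as an unconfounded $\pm1$ outcome with $\psi^*=\eta$.

## 3 Minimax estimation

### 3.1 Working models and their errors

Let $\widehat\theta(X)\in[\theta_-,\theta_+]\subset(0,\infty)$ be a working hazard, and suppose that a working mean, a function of $X$, has been subtracted from both outcomes. We regard these functions as fixed; they may come from an independent sample. Let $h(X)\in\mathbb R^p$ be a bounded function chosen by the analyst. Let $T^\circ$ be exponential with rate $\Theta$ given $(X,\Theta)$, so that it follows the initial hazard forever.

**Assumption 3.**

(i) $w\le\tau$, $\Lambda_0(t)=t$ and $\|\psi^*\|\le1$. The function $g(t,x)$ is a polynomial in $t$ of degree at most $q$ with bounded coefficients, and we use this polynomial for all $t\ge0$.

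(ii) Almost surely, $|\Theta/\widehat\theta(X)-1|\le\varepsilon$ and $|E\{Y^{(\infty)}\mid X,\Theta\}|\le\delta$.

(iii) The smallest singular value of $D=E[h(X)\{Z-g(T^\circ,X)\}^{\mathrm T}]$ is at least $d>0$.

We take $0<\varepsilon\le\varepsilon_0<1$ and $0\le\delta\le1$. These errors combine misspecification with unmeasured confounding, and $\delta=1$ imposes no restriction. Two subjects with the same $X$ can have hazards in any ratio up to $\Gamma=(1+\varepsilon)/(1-\varepsilon)$. Set
$$\rho=\frac{\sqrt\Gamma+1}{\sqrt\Gamma-1}=\frac{1+\sqrt{1-\varepsilon^2}}{\varepsilon}.$$

Part (iii) is a quantitative form of non-degeneracy.

**Example 2.** In the duration model with $h=1$, we have $D=E(1/\Theta)-E(T\wedge\tau)$. If initiation does not slow down after $w$, then $D\ge E(e^{-\Theta\tau}/\Theta)>0$.

In the two-parameter model with $w=\tau$,
$$D=E\{h(X)e^{-\Theta\tau}(\Theta^{-1},\ \tau\Theta^{-1}+2\Theta^{-2})\}.$$
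This matrix is invertible if $h$ indicates two strata in which $\Theta$ lies in disjoint intervals.

Let $\mathcal P(\varepsilon,\delta,d)$ be the set of laws satisfying Assumptions 1–3, and define
$$R_n=\inf_{\widehat\psi}\ \sup_{\mathcal P(\varepsilon,\delta,d)}E\|\widehat\psi-\psi^*\|.$$
In this section, constants depend only on $w,p,q,d,\varepsilon_0,\theta_\pm$ and the bounds on $Z$, $h$ and the coefficients of $g$.

### 3.2 Estimators with robustness of every order

Let $\mathcal T_m$ be the Chebyshev polynomial of degree $m$. For an integer $k\ge1$, put $t_l=lw/k$ and $u=\widehat\theta(x)w/k$. Define
$$\xi(\theta)=\frac{e^{u-\theta w/k}-\cosh(\varepsilon u)}{\sinh(\varepsilon u)},\qquad f_m(\theta)=\mathcal T_m\{\xi(\theta)\},\quad 0\le m\le k.$$
The function $\xi$ maps $I_x=[(1-\varepsilon)\widehat\theta(x),(1+\varepsilon)\widehat\theta(x)]$ onto $[-1,1]$. Since $f_k$ is a polynomial in $e^{-\theta w/k}$, we can define coefficients $c_l$ and a weight $W_k$ by
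$$\frac{f_k(\theta)}{f_k(0)}=\sum_{l=0}^kc_l(x)e^{-\theta t_l},\qquad W_k=\sum_{l=0}^kc_l(X)I(T>t_l).$$
Our estimator is
$$\widehat\psi_k\in\arg\min_{\|\psi\|\le1}\big\|\mathbb P_n\{h(X)W_kH(\psi)\}\big\|,$$
where $\mathbb P_n$ is the empirical mean.

For $k=1$, the weight is a rescaled residual for the binary event $T\le w$, as in ordinary g-estimation. For general $k$, its conditional mean is at most $2\rho^{-k}$ in absolute value at every possible value of $\Theta$. The treatment effect survives the weighting because it contains a term that behaves like a hazard of zero, where $f_k/f_k(0)$ equals one. Wu and Yang (2019) use the same extremal property of Chebyshev polynomials to estimate the number of unseen species.

### 3.3 The minimax risk

Define
$$\Phi_n(A)=\min_{k\ge1}\big\{\delta\rho^{-k}+A^kk!\,n^{-1/2}\big\}.$$

**Theorem 2 (Minimax risk).** *There are constants $0<c<C$ such that, for all $n,\varepsilon,\delta$ for which $\mathcal P(\varepsilon,\delta,2d)$ is non-empty,*
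$$c\,\Phi_n(c)\le R_n\le C\,\Phi_n(C).$$
*The upper bound is attained by $\widehat\psi_k$ with a deterministic $k$. The lower bound also holds in the submodel $\Theta=\theta(X)$, provided that $X$ may include an extra uniform coordinate that does not enter $\widehat\theta$, $h$ or $Z$.*

**Corollary 1.** *Under the conditions of Theorem 2, fix $\delta>0$.*

*(a) If $\varepsilon$ is fixed, then $\log R_n\sim-\tfrac12\log\rho\,\log n/\log\log n$.*

*(b) If $\varepsilon=(\log n)^{-\beta}$ with $\beta>0$, then $R_n=n^{-\beta/(2+2\beta)+o(1)}$.*

*(c) $R_n=O(n^{-1/2})$ if and only if $\varepsilon=O(n^{-\beta})$ for some $\beta>0$.*

Part (a) gives uniform consistency when both working models are wrong and NUC fails. Part (b) shows that a logarithmic rate for the hazard gives a polynomial rate for the effect. By comparison, the doubly robust bias bound is $\delta\varepsilon$. It does not vanish in (a), it is logarithmic in (b), and it requires $\beta\ge1/2$ in (c).

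### 3.4 Discretization

**Proposition 1.** *Under the conditions of Theorem 2, suppose that an initiation in $(0,w]$ is recorded only through which of $K$ equal intervals contains it. Then the minimax risk is at least $c\,\delta\rho^{-K}$ for every $n$.*

For $K=1$ this floor has order $\delta\varepsilon$. The doubly robust product is thus the limit for data that record one treatment decision in the window. A fixed grid always leaves a positive floor when $\delta>0$. On the other hand, the weights attaining Corollary 1(a) use only about $\log n/(2\log\log n)$ grid points.

## 4 Unspecified baseline hazard

Example 1 shows that uniform consistency can fail when the baseline hazard is free and the confounding is fixed. We give two ways around this obstacle.

### 4.1 Root-$n$ estimation from a slowly converging relative hazard

Suppose that $\Theta=\theta(X)$ is bounded away from zero and infinity. Suppose also that $P(T>w\mid X)\le e^{-b_0}$ for a known $b_0>0$. Let $\widehat\theta_n$ be computed from independent data and satisfy
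$$\|\log\widehat\theta_n-\log\theta\|_\infty\le n^{-\beta} \tag{4}$$
with probability tending to one, for some $\beta\in(0,1/2]$. Fix an integer $k\ge1/(2\beta)$, and proceed as follows.

1. Stratify $\log\widehat\theta_n(X)$ into intervals of length $n^{-\beta}$. From a further independent sample of size $n$, compute the empirical survival function $\widehat S_j$ of $T$ in each stratum $j$, setting $\widehat S_j=1$ in an empty stratum. A subject in stratum $j$ receives the rank $\widehat V=\widehat S_j(T\wedge w)$.

2. Consider the smooth functions $\kappa$ with compact support in $(0,b_0)$ and $\int\kappa(b)b^me^{-b}db=0$ for $0\le m<k$. Choose an $L^2$-dense sequence $\kappa_l$ among them, and put $\varphi_l(v)=\int_0^{-\log v}\kappa_l(b)\,db$.

3. Let $h_i$ be the indicators of a countable algebra generating the $\sigma$-field of $X$. Choose $\omega_{il}>0$ with $\sum\omega_{il}^2\|\varphi_l\|_{C^2[0,1]}^2\le1$, and set $F(x,v)=(\omega_{il}h_i(x)\varphi_l(v))_{i,l}\in\ell^2$.

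4. Let $\widehat\psi$ minimize $\|\mathbb P_n\{F(X,\widehat V)H(\psi)\}\|$.

Call $a\ne0$ *polynomially degenerate* if, for almost every $x$, some polynomial $G_x$ satisfies (3) and satisfies (2) on an interval $(0,z_x)$ with $z_x>0$.

**Theorem 3 (Root-$n$ consistency).** *Under Assumptions 1 and 2 and the conditions above, if no vector is polynomially degenerate, then $\widehat\psi-\psi^*=O_p(n^{-1/2})$.*

*No vector is polynomially degenerate, whatever $\Lambda_0$, if $w=\tau$, $Z$ depends only on $T$, $P(a^{\mathrm T}Z\ne0)>0$ for all $a\ne0$, and $\theta(X)$ has infinite support.*

For example, let $X$ have a density bounded away from zero and infinity on a cube, and let $\theta$ be Hölder continuous with any positive exponent. Normalize $\Lambda_0(w)=1$, so that $\theta(x)=-\log P(T>w\mid X=x)$. A histogram regression then satisfies (4) for some $\beta>0$. Root-$n$ estimation is therefore possible in every dimension, with no smoothness assumption on the outcome regression.

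### 4.2 Follow-up beyond the outcome time

Now let $w>\tau$. Initiations after $\tau$ cannot affect $Y$, but they are selected by the same $\Theta$. Assumption 2 here requires that measuring $Y$ does not alter the relative hazard, as when a stored specimen is assayed later.

Let $\mathcal Q$ be the set of laws satisfying Assumptions 1 and 2 for the duration model, with $|\psi^*|\le1$, $\Theta\in[\theta_-,\theta_+]$, and a measurable baseline hazard in $[1/C_0,C_0]$. Here $0<\theta_-<\theta_+$ and $C_0\ge1$.

Among the $N$ subjects with $T\le w$, regress $Y$ by least squares on $Z$ and a polynomial of degree $k$ in $\operatorname{rank}(T)/N$. Let $\widetilde\psi_k$ be the coefficient of $Z$, truncated to $[-1,1]$, or zero if it is not uniquely defined. This estimator uses no covariates.

**Theorem 4 (Nearly parametric rate).** *There are positive constants $c,C,C_1$, depending only on $\tau,w,\theta_\pm,C_0$, such that for $k=\lceil C_1\log n\rceil$ and all large $n$,*
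$$\frac{c}{\sqrt n}\Big(\frac{\log n}{\log\log n}\Big)^{3/2}\le\inf_{\widehat\psi}\sup_{\mathcal Q}E|\widehat\psi-\psi^*|\le\sup_{\mathcal Q}E|\widetilde\psi_k-\psi^*|\le\frac{C(\log n)^{3/2}}{\sqrt n}.$$

## 5 Discussion

### 5.1 Sensitivity to proportionality

Our results exchange NUC for a restriction on how confounding acts over time. That restriction needs a subject-matter argument. It is doubtful, for instance, if every initiation is triggered by a new measurement.

The estimator of Section 3 tolerates small departures. Suppose the survival function in Assumption 2 is wrong by at most $\zeta$, uniformly. Then $E\{hW_kY^{(\infty)}\}$ changes by at most $C^kk!\,\zeta$, and so does $E(hW_kZ^{\mathrm T})$, by integration by parts. The upper bound in Theorem 2 therefore holds with $n^{-1/2}+\zeta$ in place of $n^{-1/2}$. The factorial also means that only small $k$ will be useful at ordinary sample sizes. The lower bound shows that no estimator avoids this cost.

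### 5.2 Remaining questions

We have assumed that the outcome is observed for everyone, so dropout is not covered. The bounds in Theorem 4 differ by a factor $(\log\log n)^{3/2}$. For $w\le\tau$, fixed confounding and an unspecified baseline hazard, Theorem 1 gives identification, but we have not determined the attainable local rates.

# Supplementary material

## S1 Proofs

Constants $c,C$ may change from line to line. We use the following classical facts (DeVore and Lorentz, 1993).

- **Markov's inequality.** A polynomial $P$ of degree $m$ satisfies $\|P'\|_\infty\le m^2\|P\|_\infty$ on $[-1,1]$.
- **Bernstein's inequality.** A trigonometric polynomial $P$ of degree $m$ satisfies $\|P'\|_\infty\le m\|P\|_\infty$.
- **Analytic approximation.** A function that is analytic and bounded by one on a fixed complex neighborhood of an interval is within $Ce^{-cm}$ of a polynomial of degree $m$ on that interval.

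The lower bounds use Le Cam's two-point argument in the following form. Suppose two laws differ only in the conditional mean of $Y\in\{-1,1\}$ given the other observed variables, and these means $\mu_0,\mu_1$ lie in $[-1/2,1/2]$. The Kullback–Leibler divergence between the samples is then at most $2nE(\mu_0-\mu_1)^2$. If this is at most one and the parameters are a distance $\eta$ apart, the minimax risk is at least $c\eta$.

### S1.1 Proof of Theorem 1

Put $N_x(z)=E\{Y^{(\infty)}e^{-\Theta z}\mid X=x\}$. Both $N_x$ and $S_x$ are analytic on $(0,\infty)$ and tend to zero at infinity. Moreover, $S_x'<0$ and $S_x$ maps $(0,\infty)$ onto $(0,1)$. Thus $A_x=N_x\circ S_x^{-1}$ is analytic on $(0,1)$, with $A_x(0+)=0$. By (1),
$$E\{H(\psi^*)I(T>t)\mid X=x\}=A_x\{P(T>t\mid X=x)\},\qquad0<t\le w.$$

A second law with the same observed distribution and parameter $\psi'$ gives the same identity with a function $\widetilde A_x$. Let $a=\psi^*-\psi'$ and $J_x=(\widetilde A_x-A_x)\circ S_x$, where $S_x$ belongs to the true law. Subtraction gives
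$$E\{a^{\mathrm T}Z\,I(T>t)\mid X=x\}=J_x\{\Lambda_0(t)\}.$$
Differentiating in $z=\Lambda_0(t)$ gives (2) with $G_x=J_x'/S_x'$. Since $J_x(0+)=E(a^{\mathrm T}Z\mid X=x)$ and $J_x(\infty)=0$, (3) also holds. Hence $a$ is zero or degenerate.

In cases (a) and (b) we may take $a=1$. Then (2) says that $\tau-G_x$ is an analytic continuation of $\Lambda_0^{-1}$ to $(0,\infty)$.

In case (a), this continuation agrees with the inverse of the extended $\Lambda_0$ on $(0,\Lambda_0(\infty))$. That inverse diverges at $\Lambda_0(\infty)$, so $\Lambda_0(\infty)=\infty$. Let $T^\circ$ have conditional survival function $e^{-\Theta\Lambda_0(t)}$ for all $t$. Then (3) says $E(T\wedge\tau\mid X)=E(T^\circ\mid X)$. This contradicts
$$E(T\wedge\tau\mid X)\le E(T^\circ\wedge\tau\mid X)<E(T^\circ\mid X).$$

In case (b), the derivative of $\Lambda_0^{-1}$ is bounded away from zero. If $\Lambda_0^{-1}$ were analytic, $\Lambda_0$ would be analytic on $(0,w)$, which is excluded.

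In case (c), $G_x$ vanishes on $(\Lambda_0(\tau),\Lambda_0(w))$ and hence everywhere. So $a^{\mathrm T}Z=0$ almost surely, which is excluded. ∎

### S1.2 Two lemmas

Both lemmas are stated under Assumptions 1–3.

**Lemma S1.** *For $0\le m\le k$:*

*(i) $|f_m|\le1$ on $I_x$, and $\rho^m/2\le f_m(0)\le C\rho^m$.*

*(ii) $|f_m^{(j)}|\le C(1+m)^{2q}\rho^{m\wedge q}$ on $I_x$, for $0\le j\le q$.*

*(iii) $\sum_l|c_l(x)|\le C^kk!$.*

*Proof.* (i) The first claim holds because $|\mathcal T_m|\le1$ on $[-1,1]$. The function $\xi$ is convex, and its chord over $I_x$, extended to zero, has the value $1/\varepsilon$ there. Hence
$$\frac1\varepsilon\le\xi(0)\le\frac{e^u-1}{\varepsilon u}\le\frac{e^u}{\varepsilon}.$$
For $v\ge1$ let $\varrho(v)=v+\sqrt{v^2-1}$, so that $2\mathcal T_m(v)=\varrho(v)^m+\varrho(v)^{-m}$. The derivative of $\log\varrho$ with respect to $\log v$ is bounded on $v\ge1/\varepsilon_0$. Since $u\le C/k$, we get $\rho\le\varrho\{\xi(0)\}\le\rho e^{C/k}$, and the claim follows.

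(ii) The first $q$ derivatives of $\xi$ are at most $C/\varepsilon\le C\rho$ in absolute value on $I_x$. By Markov's inequality, $|\mathcal T_m^{(i)}|\le m^{2i}$ on $[-1,1]$, and this derivative vanishes for $i>m$. Apply the chain rule.

(iii) With $y=e^{-\theta w/k}$, we have $f_k(\theta)/f_k(0)=\prod_{i=1}^k(y-y_i)/(1-y_i)$. Here $y_i=e^{-\theta_iw/k}$ for some $\theta_i\in I_x$. Therefore $\sum|c_l|\le\prod(1+y_i)/(1-y_i)\le(Ck)^k\le(Ce)^kk!$. ∎

**Lemma S2.** *Let $D(x)=E\{Z-g(T^\circ,X)\mid X=x\}$ and $e_t(\theta)=e^{-\theta t}$. There are bounded $\mathbb R^p$-valued functions $b_j$ such that the linear functional*
$$\mathcal L_xf=D(x)f(0)+\sum_{j=0}^qE\{b_j(X,\Theta)f^{(j)}(\Theta)\mid X=x\}$$
*satisfies $E\{Z\,I(T>t)\mid X=x\}=\mathcal L_xe_t$ for $0\le t\le w$. Moreover,*
$$\|\mathcal L_xf_m-D(x)f_m(0)\|\le C(1+m)^{2q}\rho^{m\wedge q},\qquad\|\mathcal L_xf_m\|\le C\rho^m. \tag{S1}$$

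*Proof.* The conditional laws of $T$ and $T^\circ$ agree on $[0,w]$. Thus
$$E\{Z\,I(T>t)\mid X\}=D(X)+E\{g(T^\circ,X)I(T^\circ>t)\mid X\}.$$
Integration by parts gives
$$E\{g(T^\circ,X)I(T^\circ>t)\mid X,\Theta\}=e^{-\Theta t}\sum_{i=0}^q\Theta^{-i}\partial_t^ig(t,X).$$
Write the polynomial on the right as $\sum_jb_j(X,\Theta)(-t)^j$, and use $(-t)^je^{-\theta t}=e_t^{(j)}(\theta)$. This proves the representation. The bounds (S1) follow from Lemma S1, because $D(x)$ is bounded and $\rho\ge1/\varepsilon_0>1$. ∎

### S1.3 Proof of Theorem 2: upper bound

Let $M(\psi)=E\{h(X)W_kH(\psi)\}$, and let $\widehat M$ be its empirical version. By (1) and Lemma S1(i),
$$\|M(\psi^*)\|=\big\|E\{h(X)Y^{(\infty)}f_k(\Theta)/f_k(0)\}\big\|\le C\delta\rho^{-k}.$$
By Lemma S2, $E(W_kZ\mid X=x)=\mathcal L_xf_k/f_k(0)$. So there is a constant $k_0\ge q$ such that, for $k\ge k_0$,
$$\|E\{h(X)W_kZ^{\mathrm T}\}-D\|\le C(1+k)^{2q}\rho^{q-k}\le d/2.$$
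For such $k$, the definition of $\widehat\psi_k$ gives
$$\tfrac d2\|\widehat\psi_k-\psi^*\|\le\|M(\widehat\psi_k)-M(\psi^*)\|\le2\|M(\psi^*)\|+2\sup_{\|\psi\|\le1}\|\widehat M(\psi)-M(\psi)\|.$$
The function $\widehat M-M$ is affine in $\psi$, so by Lemma S1(iii) the supremum has expectation at most $C^kk!\,n^{-1/2}$. Thus
$$E\|\widehat\psi_k-\psi^*\|\le C(\delta\rho^{-k}+C^kk!\,n^{-1/2}),\qquad k\ge k_0.$$
If the minimizing $k$ is below $k_0$, use $k_0$ instead. This changes the bound by at most a constant factor. ∎

### S1.4 Proof of Theorem 2: lower bound

Fix $k\ge1$ and a unit vector $a$. Let $\xi_0,\dots,\xi_k$ be the zeros of $\mathcal T_{k+1}$, and put $\theta_j(x)=\xi^{-1}(\xi_j)\in I_x$.

*Step 1: the design.* Let $O$ be the observed record without $Y$. Let $B=(X,T)$ if $T\le w$ and $B=(X,\infty)$ otherwise. Take the law of $(O,\Theta)$ from a member of $\mathcal P(\varepsilon,\delta,2d)$, and replace all covariates recorded after $T$ by constants.

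Mix this law, with weight $\pi$, with the following one. The variable $X$ keeps its distribution, $\Theta$ is uniform on the points $\theta_j(X)$, the hazard on the window is $\Theta$, and nobody starts after $w$. The matrix $D$ changes by at most $C\pi$. Choose a constant $\pi>0$ so that its smallest singular value remains at least $3d/2$.

Finally, redraw $\Theta$ from its conditional law given $B$. This preserves the laws of $O$ and of $(B,\Theta)$, and hence preserves $D$. Now $O$ and $\Theta$ are independent given $B$, and
$$P\{\Theta=\theta_j(x)\mid X=x\}\ge\pi/(k+1).$$
From here on, $\mathcal L_x$ refers to this design.

*Step 2: confounding that imitates an effect.* By discrete orthogonality of the Chebyshev polynomials, the Lagrange polynomials in $\xi$ for the nodes $\xi_j$ are
$$\ell_j(\theta)=\frac1{k+1}\Big\{1+2\sum_{m=1}^k\mathcal T_m(\xi_j)f_m(\theta)\Big\}.$$
By (S1), $\|\mathcal L_x\ell_j\|\le C\rho^k/(k+1)$. For $\eta>0$, define
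$$r\{x,\theta_j(x)\}=\frac{\eta\,a^{\mathrm T}\mathcal L_x\ell_j}{P\{\Theta=\theta_j(x)\mid X=x\}},$$
and let $r=0$ elsewhere. Then $|r|\le C\eta\rho^k$. Writing $\Pi f=\sum_jf(\theta_j)\ell_j$, we have for $0\le t\le w$
$$\Delta(t,x):=E[\{\eta a^{\mathrm T}Z-r(X,\Theta)\}I(T>t)\mid X=x]=\eta\,a^{\mathrm T}\mathcal L_x(e_t-\Pi e_t).$$

*Step 3: the error of the imitation.* Put $s=(k/w)(1-e^{-\theta w/k})$. This is an affine function of $\xi$, so $\Pi$ is polynomial interpolation in $s$ at the corresponding nodes $s_j$. As a function of $s$, $e_t=(1-sw/k)^{kt/w}$, and
$$\partial_s^{k+1}e_t=\prod_{l=0}^k(t_l-t)\cdot(1-sw/k)^{kt/w-k-1}. \tag{S2}$$
By the Hermite–Genocchi formula, $e_t-\Pi e_t$ equals $\prod_j(s-s_j)/(k+1)!$ times an average of (S2) over convex combinations of $s_0,\dots,s_k,s$.

Restrict to $\theta\in[0,2\theta_+]$ and $t\in[0,w]$. The last factor in (S2) is $\exp\{\theta(w+w/k-t)\}$. It is bounded uniformly in $k$, as are its mixed derivatives of order at most $q$ in $s$ and at most one in $t$. The two products and their derivatives of these orders are bounded by $C^{k+1}$. The first $q$ derivatives of $s$ in $\theta$ are bounded. Therefore
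$$|\Delta|+|\partial_t\Delta|\le\frac{\eta\,C^{k+1}}{(k+1)!},\qquad\Delta(t_l,x)=0\quad(0\le l\le k). \tag{S3}$$

*Step 4: two laws.* Let both outcomes take values in $\{-1,1\}$.

Under $P_1$, $Y^{(\infty)}$ is a fair sign independent of $(O,\Theta)$. The outcome $Y$ has conditional mean $\eta a^{\mathrm T}Z$ and equals $Y^{(\infty)}$ in untreated subjects. Thus $\psi^*=\eta a$.

Under $P_0$, $Y=Y^{(\infty)}$, so $\psi^*=0$, and
$$E(Y\mid O,\Theta)=r(X,\Theta)+\eta a^{\mathrm T}\{Z-E(Z\mid B)\}.$$
Then $E\{Y^{(\infty)}\mid B,\Theta\}=r(X,\Theta)$. Since $Y^{(\infty)}$ is binary, it is independent of $B$ given $(X,\Theta)$. So Assumption 2 holds.

If $\eta\le c\delta\rho^{-k}$, all these means lie in $[-1/2,1/2]$ and both laws belong to $\mathcal P(\varepsilon,\delta,d)$. Their means of $Y$ given $O$ differ by $E(\eta a^{\mathrm T}Z-r\mid B)$. This equals
$$\frac{\partial_t\Delta(T,X)}{S_X'(T)}\quad\text{if }T\le w,\qquad\frac{\Delta(w,X)}{S_X(w)}\quad\text{if }T>w.$$
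The denominators are bounded away from zero. By (S3) and the two-point argument, there is a constant $A\in(0,1]$ such that
$$R_n\ge c\min(u_k,v_{k+1}),\qquad u_k=\delta\rho^{-k},\quad v_k=A^kk!\,n^{-1/2}. \tag{S4}$$
The same two laws with $r=0$ and $\eta=cn^{-1/2}$ give $R_n\ge cv_1$.

Let $k$ be the smallest positive integer with $u_k\le v_{k+1}$. Then (S4) gives $R_n\ge cu_k$. We also have $R_n\ge cv_k$: for $k=1$ this was just shown, and for $k>1$ it is (S4) at $k-1$. Hence $R_n\ge c\Phi_n(A)$.

*Step 5: the submodel $\Theta=\theta(X)$.* We use the device of Robins and Ritov (1997). Represent $\Theta$ as a function of $X$ and an independent uniform variable $U$. Divide the range of the extra coordinate into $J$ equal cells, and draw one value of $U$ independently for each cell. Keep the conditional laws of the remaining variables given $(X,\Theta)$.

For each draw, $\Theta$ is a function of the observed baseline covariates. The resulting $D$ is an average of $J$ independent bounded matrices whose mean is the $D$ of Step 1. So Assumption 3(iii) holds with probability tending to one as $J\to\infty$. Averaged over draws, the sample has the law constructed above, with an independent coordinate attached, unless two subjects share a cell. That event has probability at most $n^2/J$. Letting $J\to\infty$ gives the same lower bound. ∎

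### S1.5 Proofs of Corollary 1 and Proposition 1

Write $k=x\log n/\log\log n$. For each fixed $A$, Stirling's formula gives $A^kk!\,n^{-1/2}=n^{x-1/2+o(1)}$, uniformly over bounded $x$. For any $\gamma>0$ and large $n$, this term exceeds one for all $x\ge1/2+\gamma$.

For fixed $\rho$ and fixed $x<1/2$, the term is negligible relative to $\rho^{-k}$. This proves (a). In (b), $\rho^{-k}=n^{-\beta x+o(1)}$, and the exponents balance at $x=1/(2+2\beta)$. For (c), note that $A^kk!\to\infty$. So $\Phi_n(A)=O(n^{-1/2})$ exactly when $\rho^{-k}=O(n^{-1/2})$ for some fixed $k$. Now use $1/\varepsilon\le\rho\le2/\varepsilon$.

For Proposition 1, take $k=K$ and $\eta=c\delta\rho^{-K}$ in Section S1.4. By (S3), $\Delta$ vanishes at every grid point. The conditional means of $Y$ given the discretized record therefore agree under $P_0$ and $P_1$. The two observed laws are identical, and the risk is at least $\eta/2$. ∎

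### S1.6 Proof of Theorem 3

Condition on $\widehat\theta_n$ satisfying (4). There are $J=O(n^\beta)$ strata. Let $p_j$ be the probability of stratum $j$, let $E_j$ denote expectation within it, and let $S_j$ be its survival function for $T$. Put $V=S_j(T\wedge w)$ and $H=H(\psi^*)$.

*Bias with the true ranks.* In stratum $j$, write $\Theta=\bar\theta_j(1+\nu U)$, where $|U|\le1$ and $\nu=Cn^{-\beta}$. For $t\le w$, put $b=-\log S_j(t)$ and $u=\nu\bar\theta_j\Lambda_0(t)$. Then
$$\nu b=u-\nu\log E_je^{-uU}. \tag{S5}$$
By (1), $E_j\{h_i(X)H\,I(T>t)\}=e^{-b}\Psi(b)$, where
$$\Psi(b)=\frac{E_j\{h_i(X)Y^{(\infty)}e^{-uU}\}}{E_je^{-uU}}.$$

On the complex disc $|u|\le1/2$, we have $|E_je^{-uU}-1|\le e^{1/2}-1<1$. So the logarithm in (S5) and the ratio defining $\Psi$ are analytic and bounded by an absolute constant. For small $\nu$, Rouché's theorem shows that (S5) has exactly one solution $u$ in this disc whenever $|\nu b|<1/4$, and the solution is analytic in $b$.

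Thus $\Psi$ extends to a bounded analytic function on $|b|<1/(4\nu)$. On $[0,b_0]$ it is within $C\nu^k$ of its Taylor polynomial of degree $k-1$. Since
$$E_j\{h_i(X)\varphi_l(V)H\}=\int\kappa_l(b)e^{-b}\Psi(b)\,db,$$
the orthogonality of $\kappa_l$ gives $\|E\{F(X,V)H\}\|\le C\nu^k=O(n^{-1/2})$.

*Estimated ranks.* Let $n_j$ be the size of stratum $j$ in the sample used for $\widehat S_j$. Then $E\{1/(n_j\vee1)\}\le2/(np_j)$. Given that sample, expand the mean of $\{F(X,\widehat V)-F(X,V)\}H$ to first order in $\widehat V-V$.

Given the $n_j$, the linear terms from non-empty strata are independent and have mean zero. Their second moments are at most $Cp_j^2/n_j$, so their sum is $O_p(n^{-1/2})$. The quadratic remainders and the empty strata contribute, in expected norm, at most
$$C\sum_jp_jE\{1/(n_j\vee1)\}\le CJ/n=O(n^{-1/2}).$$
Since $F$ and $H$ are bounded, it follows that $\|\mathbb P_n\{F(X,\widehat V)H\}\|=O_p(n^{-1/2})$.

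*The slope.* Let $V_0=\exp\{-\theta(X)\Lambda_0(T\wedge w)\}$. We have $|V-V_0|\le C\nu$ and $E(\widehat V-V)^2\le CJ/n$. Hence $\mathbb P_n\{F(X,\widehat V)Z^{\mathrm T}\}$ converges in probability to the linear map $\mathcal D=E\{F(X,V_0)Z^{\mathrm T}\}$ from $\mathbb R^p$ to $\ell^2$. It suffices to show that $\mathcal D$ is injective.

Suppose $\mathcal Da=0$. For almost every $x$, regard $E\{a^{\mathrm T}Z\,I(T>t)\mid X=x\}$ as a function of $b=\theta(x)\Lambda_0(t)$. It is orthogonal to every $\kappa_l$. So on $0\le b\le b_0$ it equals $e^{-\theta(x)z}P_x(z)$, where $z=\Lambda_0(t)$ and $P_x$ is a polynomial.

Differentiation gives (2) near zero, with $G_x=P_x-P_x'/\theta(x)$. Both sides of (3) equal $P_x(0)$. Thus $a$ is zero or polynomially degenerate, which proves the first claim.

*The sufficient condition.* Suppose $a$ is polynomially degenerate. Let $G(z)=a^{\mathrm T}g\{\Lambda_0^{-1}(z)\}$, extended by zero beyond $\Lambda_0(\tau)$. The polynomials $G_x$ all agree with $G$ near zero, so they equal a single polynomial $P$. By (3),
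$$\int_0^\infty\{G(z)-P(z)\}e^{-\theta z}dz=0$$
on the support of $\theta(X)$, which has an accumulation point in $(0,\infty)$. Analyticity and uniqueness of Laplace transforms give $G=P$ almost everywhere. Since $G$ vanishes for large $z$, both are zero. Hence $a^{\mathrm T}Z=0$ almost surely, a contradiction. ∎

### S1.7 Proof of Theorem 4

**Lemma S3.** *Let $G$ be Lipschitz on $[0,1]$, and let $v_0\in[r,1-r]$ with $r>0$. Suppose $G=0$ on $[v_0,1]$ and $G(v)\ge c_0(v_0-v)$ on $[0,v_0]$, where $c_0>0$. Then $\|G-P\|_{L^2}\ge ck^{-3/2}$ for every polynomial $P$ of degree at most $k$. The constant depends only on $r$, $c_0$ and the Lipschitz constant.*

*Proof.* Put $G^*(x)=G(v_0+r\sin x)\cos x$, and define $P^*$ in the same way. Then $G^*$ is Lipschitz, $P^*$ is a trigonometric polynomial of degree at most $m=k+1$, and
$$\alpha:=\|G^*-P^*\|_{L^2(-\pi,\pi)}\le C\|G-P\|_{L^2}.$$
We may assume $\alpha\le m^{-3/2}$.

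Let $\mathcal V$ be the de la Vallée Poussin convolution operator. It reproduces trigonometric polynomials of degree $m$ and takes values in those of degree $2m$. Its norm is at most three on $L^\infty$ and at most one on $L^2$. From $P^*=\mathcal VG^*+\mathcal V(P^*-G^*)$ and the Cauchy–Schwarz inequality for Fourier coefficients,
$$\|(P^*)'\|_\infty\le C+Cm^{3/2}\alpha\le C.$$
Bernstein's inequality then gives $\|(P^*)''\|_\infty\le Cm$.

The second difference at zero with a small step $u$ is at least $cu$ for $G^*$ and at most $Cmu^2$ for $P^*$. Take $u=c'/m$ with $c'$ small. Then $|G^*-P^*|\ge c/m$ at one of $-u,0,u$. Since $G^*-P^*$ is Lipschitz with a bounded constant, $\alpha^2\ge cm^{-3}$. ∎

*Upper bound.* Let $F$ now be the distribution function of $T$. Given $T\le w$, the variable $V=F(T)/F(w)$ is uniform, and
$$E(Y\mid V)=\psi^*G(V)+\mu(V),\qquad G(v)=[\tau-F^{-1}\{vF(w)\}]_+,$$
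where $\mu(v)=E\{Y^{(\infty)}\mid V=v\}$. The density of $T$ is bounded above and below on $[0,w]$. So $G$ satisfies the conditions of Lemma S3 uniformly over $\mathcal Q$.

With $S(z)=Ee^{-\Theta z}$ and $M(z)=E\{Y^{(\infty)}e^{-\Theta z}\}$, we have
$$\mu(v)=(M'/S')\big[S^{-1}\{1-vF(w)\}\big].$$
The functions $S$ and $M$ are entire. On the complex unit neighborhood of $[0,C_0w]$, $S''$ and $M'$ are uniformly bounded, and $|S'|\ge c$ on the segment itself. By Rouché's theorem, $S^{-1}$ extends to discs of a fixed radius around the image of the segment, with $|S'|\ge c/2$ at the preimages. These extensions agree on the real line, and hence on overlaps.

So $\mu$ is analytic and uniformly bounded on a fixed neighborhood of $[0,1]$. In particular it is uniformly Lipschitz. For large $C_1$, it is within $Cn^{-1/2}$ of a polynomial of degree $k$.

Order the $N$ subjects by $T$, and let $\|\cdot\|_N$ be the root mean square. Let $\widetilde Z$ be the residual of $(G(V_{(i)}))_{i\le N}$ after projection on polynomials of degree $k$ in $i/N$. We have $E\{(V_{(i)}-i/N)^2\mid N\}\le C/N$. Given the initiation times, the regression errors are independent and centered, with variance at most one. The least squares formula and the Cauchy–Schwarz inequality therefore give
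$$E\{\|\widetilde Z\|_N^2(\widetilde\psi_k-\psi^*)^2\mid N\}\le C/N. \tag{S6}$$

It remains to bound $\|\widetilde Z\|_N$ from below. Outside an event of exponentially small probability, $N\ge cn$. Let $P$ be the least squares polynomial for the values $G(i/N)$, so that $\|P\|_N\le C$. By Markov's inequality, $|P|\ge\|P\|_\infty/2$ on an interval of length $1/(4k^2)$. Hence $\|P\|_\infty\le Ck$ and $\|P'\|_\infty\le Ck^3$. Comparing the grid norm with the $L^2$ norm and applying Lemma S3,
$$\|\widetilde Z\|_N\ge ck^{-3/2}-Ck^3/N-C\|(V_{(i)}-i/N)_i\|_N.$$
Thus $\|\widetilde Z\|_N\ge ck^{-3/2}$ except with probability $Ck^3/n$. On the exceptional event the error is at most two. With (S6), this proves the upper bound.

*Lower bound.* Take $\Lambda_0(t)=t$, $k=\lfloor\log n/(4\log\log n)\rfloor$ and $\gamma=\theta_+-\theta_-$. Let $\Theta$ be uniform on $\theta_j=\theta_-+j\gamma/k$, for $0\le j\le k$. Put
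$$Q(t)=E\{Z\,I(T>t)\},\qquad s(t)=(k/\gamma)(1-e^{-\gamma t/k}).$$

Regard $e^{\theta_-t}Q(t)$ as a function of $s\in[0,s(w)]$. Its first derivative is Lipschitz and its second derivative has bounded variation, uniformly in $k$. Two integrations by parts show that the $j$th Chebyshev coefficient of the first derivative is $O(j^{-2})$. Truncate that series at degree $k-1$ and integrate from the right endpoint. This gives a uniformly bounded polynomial $P$ of degree at most $k$ such that $\Delta(t)=Q(t)-e^{-\theta_-t}P\{s(t)\}$ satisfies
$$\Delta(w)=0,\qquad\|\Delta'\|_{L^2(0,w)}\le Ck^{-3/2}.$$

Since $s(w)\ge c$, the absolute coefficients of $P$ sum to at most $C^k$. Expanding the powers of $s(t)$ gives
$$e^{-\theta_-t}P\{s(t)\}=\sum_{j=0}^ka_je^{-\theta_jt},\qquad\sum_j|a_j|\le(Ck)^k.$$
Set $\eta=ck^{3/2}n^{-1/2}$ and $r(\theta_j)=\eta(k+1)a_j$. Then $\max|r|\le n^{-1/4+o(1)}$.

Compare two laws in $\mathcal Q$ with $\pm1$ outcomes. In the first, $Y=Y^{(\infty)}$ has mean $r(\Theta)$ given $(T,\Theta)$, so $\psi^*=0$. In the second, $Y^{(\infty)}$ is an independent fair sign and $\psi^*=\eta$. The observed conditional means agree when $T>w$, because $\Delta(w)=0$. On $T\le w$ they differ in mean square by at most
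$$C\eta^2\|\Delta'\|_{L^2}^2\le Cc^2/n.$$
For small $c$, the two-point argument bounds the minimax risk below by a constant multiple of $\eta$. ∎
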